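\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\def\E{{\mathbb E}}\def\P{{\mathbb P}}\def\Q{{\mathbb Q}}\def\R{{\mathbb R}}
\def\normal{{\sf N}}\def\sT{{\sf T}}\def\ov{{\rm ov}}\def\He{{\rm He}}
\def\<{\langle}\def\>{\rangle}\def\eps{\varepsilon}\def\du{\delta_{\rm u}}
\def\ba{{\boldsymbol a}}\def\bb{{\boldsymbol b}}\def\be{{\boldsymbol e}}
\def\bg{{\boldsymbol g}}\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}
\def\bH{{\boldsymbol H}}\def\bI{{\boldsymbol I}}\def\bM{{\boldsymbol M}}
\def\bP{{\boldsymbol P}}\def\bR{{\boldsymbol R}}\def\bS{{\boldsymbol S}}
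\def\bW{{\boldsymbol W}}\def\bZ{{\boldsymbol Z}}\def\bTh{{\boldsymbol \Theta}}
\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}\def\cT{{\mathcal T}}\def\cW{{\mathcal W}}\def\cE{{\mathcal E}}

\title{Detection Implies Recovery below the Spectral Threshold\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear models with Gaussian design, when the number of samples is proportional to the dimension $d$. Above an explicit sampling ratio, a spectral estimator is correlated with the signal and can initialize approximate message passing (AMP). Below this ratio, two tasks are believed to be hard: finding a vector correlated with the signal, and detecting that there is a signal at all. An efficient estimator gives an efficient test. In the other direction, the standard hybrid argument loses a polynomial factor in the sample size, so it says nothing about thresholds.

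We prove the converse, with an arbitrarily small loss in the sampling ratio and in the noise level. Given black-box access to a test whose false alarm probability is a small enough constant, a polynomial-time algorithm finds a vector with constant correlation with the signal. Its success probability is essentially the power of the test. Thus, for noise-tolerant algorithms, the computational thresholds for strong detection and weak recovery are equal. No hardness conjecture is assumed, and the test is unrestricted. We also show that an estimator with squared correlation $d^{-\gamma}$, $\gamma<1/2$, can be boosted to constant correlation. The results cover phase retrieval, channels with finitely many outputs, non-Gaussian component analysis and sparse PCA. The key step is to show that any function that detects the signal below the spectral threshold has high degree in the direction of the signal.
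\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a signal $\bx\in\R^d$ is observed through $n$ labels, where the law of the label $y_i$ depends on the scalar product of $\bx$ with a Gaussian sensing vector $\ba_i$. We work in the regime $n/d\to\delta\in(0,\infty)$. When the output channel is even, as in phase retrieval, approximate message passing (AMP) needs a starting point that is correlated with $\bx$. A spectral estimator provides one when $\delta$ exceeds an explicit threshold $\du$ \cite{LL20,MM19}, and Mondelli and Venkataramanan \cite{MV21} proved state evolution for AMP started from it. They close by suggesting that the problem is computationally hard whenever the spectral initialization fails.

This suggestion has two readings. The weaker is that no efficient algorithm achieves \emph{weak recovery}, that is, finds a vector whose correlation with $\bx$ stays positive as $d\to\infty$. The stronger is that no efficient algorithm achieves \emph{strong detection}, that is, tells the data apart from pure noise with vanishing error. Much of the evidence for hardness concerns detection \cite{DKS17,BRST21,KWB22,DPLB24}. It transfers to recovery because an estimate can be checked on a few fresh samples. A test, however, returns one bit, and nothing obvious prevents it from succeeding at sampling ratios where the signal cannot be found.

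In this paper, we rule this out for noise-tolerant tests. Our main result (Theorem \ref{thm:main}) is a polynomial-time reduction from weak recovery to detection. It uses a sampling ratio and a noise level arbitrarily close to those of the test. Hence the two problems have the same computational threshold (Corollary \ref{cor:thr}), whether or not that threshold is $\du$. Our second result (Theorem \ref{thm:boost}) is about initialization. Below $\du$, AMP started from a vector with small overlap loses that overlap \cite{MM19}. Nevertheless, any \emph{procedure} that produces squared overlap $d^{-\gamma}$, with $\gamma<1/2$, can be turned into one that produces constant overlap.

The main technical step (Proposition \ref{prop:degree}) involves no computation. It says that, below the spectral threshold, a Lipschitz function whose mean is moved far by the signal must have non-negligible Hermite coefficients of high order \emph{in the direction of the signal}. To prove it, we repeatedly integrate by parts in the signal and in the hidden scalar products. This generates a message passing iteration started at the signal itself. As with the artificial AMP of \cite{MV21}, the iteration exists only in the proof. Its linear part is a contraction below the spectral threshold, and each nonlinear step adds a derivative along the signal. The algorithm then reads the signal off these Hermite coefficients.

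\vspace{1em}
\noindent\textbf{Other related work.} The information-theoretic limits of GLMs are given in \cite{BKM19}, and those of first order methods in \cite{CMW20}. Above the spectral threshold, recent work treats random initialization \cite{CSX26} and orthogonally invariant designs \cite{ZJVM26}.

Search-to-decision reductions are classical for problems with algebraic structure \cite{GL89,Reg09,MiMo11}, and they are known for planted clique \cite{HS24}. For statistical models with sharp thresholds, the reductions in \cite{DHSS25,Li26} go in the other direction, from an estimator to a test, while \cite{NW26} relates weak and strong testing. We are not aware of a published reduction that turns a test into an estimator for our models while preserving the sampling ratio.

Our expansion is closest to the dual certificates in the low-degree lower bounds of \cite{SW25,FJSW26}, and it uses diagrams as in \cite{JP25}. The lower bounds in \cite{SW25,FJSW26} restrict the total degree of the estimator. Here the function is arbitrary, and only its degree along the unknown signal matters. The integration by parts is an instance of Stein's exchangeable pairs \cite{Ste86}. The algorithm borrows random tensor contractions from \cite{BKS15} and the influence matrix from \cite{DKKTZ24}.

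\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Notation and definitions.} We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\Phi$ for the standard normal distribution function, and $\He_k$ for the $k$-th monic Hermite polynomial or Hermite tensor. Algorithms are randomized. Arithmetic operations, Gaussian draws and oracle calls have unit cost. Numerical steps are needed only to inverse polynomial accuracy.

\vspace{1em}
\noindent\textbf{Generalized linear models.} The signal $\bx$ is drawn with i.i.d.\ entries from a prior $P_X$ and then rescaled so that $\|\bx\|^2=d$. We set $\bu=\bx/\sqrt d$, and the \emph{overlap} of a unit vector $\bv$ is $\ov(\bv)=\<\bv,\bu\>^2$. Let $n=\lfloor\delta d\rfloor$. Independently of $\bx$ and of each other, draw i.i.d.\ copies $(g_i,y_i)$ of a pair $(G,Y)$ and i.i.d.\ vectors $\bw_i\sim\normal(0,\bI_d)$. We observe $\by$ and the matrix $\bA$ with rows
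\begin{equation}
\ba_i=g_i\bu+(\bI-\bu\bu^\sT)\bw_i,\qquad i\in[n].
\end{equation}
If $G\sim\normal(0,1)$, this is a GLM: the $\ba_i$ are standard Gaussian and $y_i\sim p_{Y|G}(\cdot\mid\<\ba_i,\bu\>)$. Allowing other laws for $G$ costs nothing and gives more examples. We assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] $P_X$ has mean zero and variance one. It is either bounded or Gaussian.
\item[\textbf{(A2)}] Either $Y$ takes finitely many values and $G$ is sub-Gaussian, or $G\sim\normal(0,1)$ and $Y=|G|$ (phase retrieval). We exclude the case in which $G$ is $\normal(0,1)$ and independent of $Y$.
\item[\textbf{(A3)}] $\E\{G\mid Y\}=0$.
\end{enumerate}
The centering conditions single out the models in which initialization is an issue. If they fail, the all-ones vector or a linear estimator achieves weak recovery for every $\delta>0$.

\vspace{1em}
\noindent\textbf{Noise levels.} The data \emph{at level} $\rho\in[0,1]$ are $(\rho\bA+\sqrt{1-\rho^2}\,\bW,\by)$, where $\bW$ is an independent standard Gaussian matrix. We write $\P_{\delta,\rho}$ for this model, and $\Q_\delta=\P_{\delta,0}$ for the null model, in which the matrix is pure noise. An algorithm can lower the level of its data by adding noise.

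\vspace{1em}
\noindent\textbf{The spectral threshold.} Define
\begin{equation}
\du=\Big(\E\big\{(\E\{G^2\mid Y\}-1)^2\big\}\Big)^{-1}\in(0,\infty].
\end{equation}
For a GLM with $\delta>\du$, there is a function $t$ such that the top eigenvector of $\sum_it(y_i)\ba_i\ba_i^\sT$ has overlap bounded away from zero \cite[Theorem 4]{MM19}. A GLM at level $\rho$ is again a GLM, with threshold $\du/\rho^4$.

\section{From Detection to Recovery}\label{sec:main}

A \emph{test} is any randomized map from the data to $\{0,1\}$, and an \emph{estimator} is any randomized map from the data to unit vectors.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}. Let $0<\delta<\delta'$ and $0<\rho<\rho'\le1$, with $\rho^4\delta<\du$. There are a constant $c>0$ and a polynomial-time oracle algorithm $\cB$ with the following property. For every $\eta>0$ there is $\alpha>0$ such that, for all large $d$ and every test $\cT$ with $\Q_\delta(\cT=1)\le\alpha$,
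\begin{equation}
\P_{\delta',\rho'}\big(\ov(\cB^\cT)\ge c\big)\ \ge\ \P_{\delta,\rho}(\cT=1)-\eta .
\end{equation}
In particular, if both error probabilities of $\cT$ tend to zero, then $\ov(\cB^\cT)\ge c$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:boost}
In the setting of Theorem \ref{thm:main}, let $\gamma<1/2$. There are $c>0$ and a polynomial-time oracle algorithm $\cB$ such that, uniformly over estimators $\cA$,
\begin{equation}
\P_{\delta',\rho'}\big(\ov(\cB^\cA)\ge c\big)\ \ge\ \P_{\delta,\rho}\big(\ov(\cA)\ge d^{-\gamma}\big)-o(1).
\end{equation}
\end{theorem}

The proofs are outlined in Section \ref{sec:sketch} and given in full in the appendices.

Some comments are in order. The constant $c$ and the exponent of the running time depend on the model and on $\delta,\delta',\rho,\rho'$ (and $\gamma$), but not on the oracle or on $\eta$. The false alarm probability $\alpha$ is a constant, and no rate of decay is required. It does have to be small, since simple statistics can have a constant advantage where recovery is impossible \cite{OMH13}.

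The condition $\rho<\rho'$ asks the test to tolerate an arbitrarily small constant amount of extra noise. The same requirement is part of the low-degree conjecture \cite{Hop18}. Without noise, lattice methods can beat the thresholds predicted by AMP \cite{SZB21}.

\vspace{1em}
\noindent\textbf{Equality of the computational thresholds.} Let $\delta_{\rm det}(\rho)$ and $\delta_{\rm rec}(\rho)$ be the infima of the ratios $\delta$ at which, at level $\rho$, a polynomial-time algorithm achieves strong detection and weak recovery with probability $1-o(1)$, respectively. The \emph{spiked covariance model} is the case of constant $Y$ and $G\sim\normal(0,1+\beta)$, $\beta>0$. Its rows at level $\rho$ are $\normal(0,\bI+\rho^2\beta\bu\bu^\sT)$, and $\du=\beta^{-2}$.

\begin{corollary}\label{cor:thr}
Consider a GLM or a spiked covariance model satisfying \textbf{(A1)}--\textbf{(A3)}. For $0<\rho<\rho'\le1$,
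\[
\delta_{\rm rec}(\rho')\le\delta_{\rm det}(\rho)\le\delta_{\rm rec}(\rho).
\]
Hence $\delta_{\rm det}(\rho)=\delta_{\rm rec}(\rho)$ for all but countably many $\rho$, and the two limits as $\rho\uparrow1$ are equal.
\end{corollary}

\vspace{.5em}
\noindent\textbf{Examples.} For phase retrieval, $\du=1/2$. With a binary signal and little noise, the problem is solvable far below this value, but no efficient method is known there. By Theorem \ref{thm:main}, any noise-tolerant strong test in this range yields an efficient estimator. For channels with generative exponent at least three \cite{DPLB24}, $\du=\infty$ and the theorems hold for every $\delta$. Taking $Y$ constant gives non-Gaussian component analysis \cite{DKS17}. The spiked covariance model with a sparse prior is sparse PCA with linear sparsity, where inefficient tests succeed below the spectral threshold \cite{PWBM18}. In this last case, the level is just a reparametrization of the signal strength. Finally, a GLM with general real labels satisfies \textbf{(A2)} once the labels are rounded to a finite grid, however fine.

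\section{Sketch of the Proof of Theorem \ref{thm:main}}\label{sec:sketch}

\noindent\textbf{Conditioning on an orbit.} The algorithm can permute the columns of its matrix, or rotate them if the prior is Gaussian. It can also permute the rows within each \emph{class} $\{i:y_i=y\}$, or flip their signs in the case of phase retrieval. These operations form a compact group acting on $(\bx,\bg)$. We condition on $\by$ and on the orbit of $(\bx,\bg)$, and denote this information by $\cO$. Given $\cO$, the pair $(\bx,\bg)$ is uniform on its orbit.

Let $m_i$ be the average of $g^2$ over the class of $i$ (for phase retrieval, $m_i=g_i^2$). Fix $\theta_0<1$ and $a\in[1/2,1)$ with $\theta_0^4\delta<a^2\du$, and a large constant $D$. For $b\ge1$, call $\cO$ \emph{$b$-regular} if:
\begin{enumerate}
\item[\textbf{(R1)}] $\sum_i e^{g_i^2/D}\le Dd$ and $\theta_0^4\sum_i(m_i-1)^2\le a^2d$;
\item[\textbf{(R2)}] for a bounded prior, $\|\bx\|_\infty\le D$ and $|\sum_jx_j|\le b\sqrt d$;
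\item[\textbf{(R3)}] for finitely many labels, each class $I$ has $|I|\ge d/D$ and $|\sum_{i\in I}g_i|\le b\sqrt d$.
\end{enumerate}
By the law of large numbers and Chebyshev's inequality, this has probability $1-O(b^{-2})-o(1)$.

\vspace{1em}
\noindent\textbf{High degree along the signal.} Append to the data matrix an independent standard Gaussian row $\bb_0$, and call the result $\bB\in\R^{(n+1)\times d}$. Write $\E_\theta$ for expectation given $\cO$, with the data at level $\theta$. Fix $\sigma\in(0,1)$. For a bounded function $f$, which may depend on $\by$, set
\begin{equation}\label{eq:FH}
\varphi_\bB(\bW)=f\big(\sqrt{1-\sigma^2}\,\bB+\sigma\bW\big),\quad
F(\bB)=\E_\bW\varphi_\bB,\quad
\bH_K(\bB)=\frac{\E_\bW\{\varphi_\bB(\bW)\He_K(\bW)\}}{\sqrt{K!}} .
\end{equation}
The tensor $\bH_K$ has $K$ row indices and $K$ column indices, and $\sum_K\|\bH_K\|^2\le\|f\|_\infty^2$. Let $\bH_K[\bu]$ be the result of contracting every column index with $\bu$, and let
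\[
\cW_K(\theta)=\E_\theta\|\bH_K(\bB)[\bu]\|^2 .
\]

\begin{proposition}\label{prop:degree}
Suppose that $F$ is $L_F$-Lipschitz and that $\cO$ is $b$-regular. There is $C=C(D,a,\theta_0,\sigma,L_F)$ such that, for all large $d$, all $\theta\in[0,\theta_0]$, $3\le K\le\log d$ and $C\le\Lambda\le(\log d)^{3/2}$,
\begin{equation}\label{eq:degree}
\frac1{\sqrt d}\Big|\frac{{\rm d}}{{\rm d}\theta}\E_\theta F\Big|
+\Big|\E_\theta\<\bu,\nabla_{\bb_0}\>^2F\Big|
\ \le\ C^K\Big(\frac b{\sqrt d}+e^{-\Lambda/C}+e^{C\Lambda}\sqrt{\cW_K(\theta)}\Big).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:degree}. The reduction uses the proposition twice.

\vspace{1em}
\noindent\textbf{The first phase.} From the test we build a Lipschitz function whose mean changes by a large constant between $\theta=0$ and $\theta=\theta_0$. For constant $K$, \eqref{eq:degree} then gives $\cW_K\ge d^{-c_0}$, where $c_0$ \emph{does not depend on $K$}. So we can compute a tensor of order $K$ with correlation $d^{-c_0}$ with $\bu^{\otimes K}$. For large $K$, contracting it with moment tensors of fresh samples yields a vector with overlap $d^{-\eps}$, for any $\eps>0$.

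\vspace{1em}
\noindent\textbf{The second phase.} We apply \eqref{eq:degree} to this new estimator, with $K$ of order $\eps\log d$, and obtain $\cW_K\ge e^{-O(K)}$. The tensor $\bH_K$ is now too large to compute. However, a $d\times d$ influence matrix identifies a subspace of dimension $e^{O(K)}=d^{O(\eps)}$ that carries a constant fraction of $\bu$. In so few dimensions, the method of moments finds the projection of $\bu$.

In each phase, the first conclusion holds only with inverse polynomial probability. Since we have conditioned on the orbit, the algorithm can amplify this probability by randomizing its own input. The details are in Appendix \ref{app:main}.

\section{Discussion}

Up to an arbitrarily small change of parameters, the two readings of hardness below the spectral threshold are the same conjecture. Any argument that starts from the hardness of strong detection in these models can therefore start from the hardness of weak recovery. The results do not show that either problem is hard, and the reduction, although polynomial, is not practical.

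Two restrictions remain. The extra noise is what makes an arbitrary test differentiable, and we do not know whether it can be removed. Assumption \textbf{(A2)} supplies the symmetries used to amplify the success probability, so general unrounded labels need a further idea. It would also be interesting to treat multi-index models and sample sizes $n\gg d$.

{\small
\begin{thebibliography}{DKKTZ24}
\bibitem[BKM+19]{BKM19} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem[BKS15]{BKS15} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[CMW20]{CMW20} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
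\bibitem[CSX26]{CSX26} Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
\bibitem[DHSS25]{DHSS25} J. Ding, Y. Hua, L. Slot, D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.
\bibitem[DKKTZ24]{DKKTZ24} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[FJSW26]{FJSW26} D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
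\bibitem[GL89]{GL89} O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem[Hop18]{Hop18} S. Hopkins. \emph{Statistical inference and the sum of squares method}. PhD thesis, Cornell, 2018.
\bibitem[HS24]{HS24} S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.
\bibitem[JP25]{JP25} C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. \emph{ICALP}, 2025.
\bibitem[KWB22]{KWB22} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. \emph{ISAAC Congress}, Springer, 2022.
\bibitem[Li26]{Li26} Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
\bibitem[LL20]{LL20} Y. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference}, 2020.
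\bibitem[MiMo11]{MiMo11} D. Micciancio, P. Mol. Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions. \emph{CRYPTO}, 2011.
\bibitem[MM19]{MM19} M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem[MV21]{MV21} M. Mondelli, R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. \emph{AISTATS}, 2021. arXiv:2010.03460.
\bibitem[NW26]{NW26} A. Nagda, A. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050.
\bibitem[OMH13]{OMH13} A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 2013.
\bibitem[Pau07]{Pau07} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 2007.
\bibitem[PWBM18]{PWBM18} A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.
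\bibitem[Reg09]{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem[Sal+19]{Sal19} H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. \emph{NeurIPS}, 2019.
\bibitem[Ste86]{Ste86} C. Stein. \emph{Approximate computation of expectations}. IMS, 1986.
\bibitem[SW25]{SW25} Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem[SZB21]{SZB21} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[ZJVM26]{ZJVM26} Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}}

\appendix

\section{Proof of Proposition \ref{prop:degree}}\label{app:degree}

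In this appendix, $C$ depends only on $(D,a,\theta_0,\sigma,L_F)$ and may grow from line to line. We put $L=\lceil(\log d)^2\rceil$ and
\[
\cE=b/\sqrt d+e^{-\Lambda/C}+e^{C\Lambda}\sqrt{\cW_K(\theta)} .
\]
For a vector $w$ indexed by the rows or by the columns, let $|w|_2=\|w\|/\sqrt d$. Define $\omega_i=\exp(g_i^2/(100D))$ for rows and $\omega_j=1+|x_j|$ for columns. On both sides,
\begin{equation}\label{eq:omega}
\textstyle\sum\omega^{100}\le Cd,\qquad\text{and hence}\qquad\max\omega\le Cd^{0.01}.
\end{equation}
For the Gaussian prior, \eqref{eq:omega} can fail, with probability $\exp(-d^{\Omega(1)})$. On that event each sum below is at most $\exp((\log d)^{O(1)})$ times the bound claimed for it. Its contribution to expectations is therefore negligible, and we do not mention it again.

\subsection{Gaussian Calculus}

Given $\bg$ and any $\bx$ with $\|\bx\|^2\le d$, let the rows of $\bB$ be independent, with $\bb_0\sim\normal(0,\bI)$ and $\bb_i\sim\normal(\theta g_i\bu,\bI-\theta^2\bu\bu^\sT)$ for $i\ge1$. When $\|\bx\|^2=d$, this is the conditional law of the data at level $\theta$. For a polynomial $p$ in variables $\xi_{ij}$, let
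\[
[p]=\E\{p(\partial)F(\bB)\mid\bx,\bg\},
\]
where $\xi_{ij}$ stands for $\partial/\partial B_{ij}$. Put $t_i=\sum_j\xi_{ij}u_j$. Differentiating the Gaussian mean and covariance gives, for $p$ with constant coefficients,
\begin{equation}\label{eq:der}
\partial_{g_i}[p]=\theta\,[p\,t_i],\qquad
\partial_{x_j}[p]=\frac\theta{\sqrt d}\Big[p\sum_{i\ge1}\xi_{ij}(g_i-\theta t_i)\Big],\qquad
\partial_\theta[1]=\Big[\sum_{i\ge1}t_i(g_i-\theta t_i)\Big].
\end{equation}
For a direction $\be\in\R^d$, let $h=\theta d^{-1/2}\sum_{i\ge1}\<\xi_i,\be\>(g_i-\theta t_i)$ and $h_*=\theta^2d^{-1}\sum_{i\ge1}\<\xi_i,\be\>^2$. Since $\partial_\be h=-h_*$ and $\partial_\be h_*=0$, the higher derivatives in $\bx$ are
\begin{equation}\label{eq:higher}
\partial_\be^r[p]=\sum_{q\le r/2}\frac{(-1)^q\,r!}{2^q\,q!\,(r-2q)!}\,[p\,h^{r-2q}h_*^q].
\end{equation}

Let $\|p\|_*^2=\E|p(\Xi)|^2$, where $\Xi$ is a circular complex Gaussian matrix whose covariance is the inverse of that of $\bB$. We can write
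\begin{equation}\label{eq:Xi}
\Xi_{ij}=Z_{ij}+\lambda u_j\zeta_i,\qquad\lambda^2=\theta^2/(1-\theta^2\|\bu\|^2)\le C,
\end{equation}
where $\zeta_0=0$ and the other $Z_{ij},\zeta_i$ are independent standard complex Gaussians.

\begin{lemma}\label{lem:dual}
If $p$ has no constant term, then $|[p]|\le L_F\|p\|_*$. If, in addition, $\|\bu\|=1$ and $p$ lies in the ideal generated by the products $t_{i_1}\cdots t_{i_K}$, then
\[
|[p]|\le\sigma^{-K}\|p\|_*\,\E\{\|\bH_K[\bu]\|^2\mid\bx,\bg\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\bB$ as an affine function of a standard Gaussian matrix, using the symmetric square root of the covariance and a basis whose first vector is parallel to $\bu$. In these coordinates $p(\partial)=\sum_\nu c_\nu\partial^\nu$, with $\sum\nu!\,c_\nu^2=\|p\|_*^2$, and $[p]=\sum c_\nu\E\{F\,\He_\nu\}$. The first claim follows from Cauchy--Schwarz and the Gaussian Poincar\'e inequality.

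In the second case, every $\nu$ that occurs has degree $N\ge K$ in the first column. Since $\binom NK\ge1$, the squared norm of that part of $F$ is at most $\E\|\nabla^KF[\bu]\|^2/K!$. Finally, \eqref{eq:FH} gives $\nabla^KF=(\sqrt{1-\sigma^2}/\sigma)^K\sqrt{K!}\,\bH_K$.
\end{proof}

\subsection{Diagrams}

A \emph{diagram} $\Gamma$ is a bipartite multigraph on row vertices and column vertices. It has no isolated vertex, at most two components, and an edge set $E$ with $|E|\le10L$. One row vertex of degree two may be designated as the \emph{root}. Let $V$ be the set of non-root vertices. A \emph{labeling} $\phi$ maps the root to $0$, the other row vertices to $[n]$, and the column vertices to $[d]$. We write $\xi^\phi$ for the product of the variables $\xi_{\phi(v)\phi(v')}$ over all edges $(v,v')$.

Each $v\in V$ carries a weight vector $w_v$, indexed by its possible labels. The \emph{cost} of the diagram is
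\[
\beta(\Gamma)=\prod_{v\in V}\beta_v,\qquad
\beta_v=\sqrt{(\deg v-1)!}\ \max\Big\{|w_v|_2,\ \frac{\|w_v/\omega\|_\infty}{C_0}\Big\}.
\]
By \textbf{(R1)}, we can fix $C_0\ge1$ so that a row vertex of degree two with weight $\theta^2(m-1)$ has cost at most $a$. A column vertex of degree at most two with weight $1$ or $\bx$ has cost $1$.

\begin{lemma}\label{lem:norm}
Let $p=d^{-|V|/2}\sum_\phi c(\phi)\xi^\phi$, where $|c(\phi)|\le\prod_v|w_v(\phi(v))|$. Let $\ell$ be the number of column vertices of degree one.
\begin{enumerate}
\item[(a)] If $c$ is supported on injective labelings, then
\[
\|p\|_*\le C^{\ell+1}|E|\prod_{v\in V}\sqrt{(\deg v-1)!}\,|w_v|_2\le C^{\ell+1}|E|\,\beta(\Gamma).
\]
\item[(b)] Let $U\subset V$ consist of vertices of degree at most two. If $c$ is supported on non-injective labelings that are injective outside $U$, then $\|p\|_*\le C^{\ell+1}|E|^4\beta(\Gamma)/\sqrt d$.
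\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand \eqref{eq:Xi} to write $p(\Xi)=\sum_{S\subset E}p_S$, where $S$ is the set of edges that take the term $\lambda u_j\zeta_i$. Let $s$ be the number of edges of $S$ whose column vertex has degree at least two.

First sum over the labels of the column vertices all of whose edges lie in $S$. Cauchy--Schwarz, with $(\sum_ju_j^{2r})^{1/2}\le\|\bu\|_\infty^{r-1}$, shows that the resulting array of coefficients has Euclidean norm at most $\lambda^{|S|}\|\bu\|_\infty^{s/2}\prod_v|w_v|_2$. It is indexed by injective labelings of the remaining vertices.

By Wick's formula, $\E|p_S|^2$ is a sum over pairs $(\phi,\phi')$ of such labelings and over bijections $\pi:E\to E$ that match equal variables. Let $\Gamma_S$ be obtained by moving the column end of each edge of $S$ to a new leaf, and deleting isolated vertices. By injectivity, $\pi$ is an automorphism of $\Gamma_S$. For fixed $\pi$, each of $\phi,\phi'$ determines the other. So $\E|p_S|^2$ is at most the number of automorphisms times the squared norm of the array.

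The graph $\Gamma_S$ has at most $2+s$ components. To specify an automorphism, choose the image of one edge in each component and explore from there. At each vertex $v$ there are at most $(\deg v-1)!$ choices for the images of its other edges. This gives at most $|E|^{2+s}\prod_v(\deg v-1)!$ automorphisms. Finally,
\[
\sum_S\lambda^{|S|}(|E|\,\|\bu\|_\infty)^{s/2}\le(1+\lambda)^\ell\big(1+\lambda\sqrt{|E|\,\|\bu\|_\infty}\big)^{|E|}\le2(1+\lambda)^\ell,
\]
because $\|\bu\|_\infty\le Cd^{-0.49}$.

(b) Group the labelings by the partition of $V$ that they induce. At most $(2|E|)^{2s}$ partitions have $|V|-s$ blocks. Apply (a) to each quotient graph, noting that merging vertices does not increase $\ell$. A block of $q+1\ge2$ vertices has at most one vertex outside $U$, so it increases the product of the square roots of the factorials by at most $|E|^q$. In that block, bound each weight pointwise by a multiple of $\omega$, using the definition of $\beta_v$. By \eqref{eq:omega}, this contributes the factor
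\[
d^{-q/2}C_0^{q+1}|\omega^{q+1}|_2\le C^qd^{-1/2-0.49(q-1)} .
\]
The claim follows, since $\sum_{s\ge1}(C|E|^3)^sd^{-1/2-0.49(s-1)}\le C|E|^3/\sqrt d$.
\end{proof}

\subsection{Expanding a Leaf}

From now on, a \emph{tree} is a diagram that is a tree, and whose weights are fixed functions of $x_j$ for column vertices and of $(g_i,y_i)$ for row vertices. An \emph{$x$-leaf} is a column leaf of weight $\bx$, and a \emph{$g$-leaf} is a row leaf of weight $\bg$. We require every column leaf to be an $x$-leaf, and we denote their number by $X(\Gamma)$. For the Gaussian prior, all column weights will be $1$ or $\bx$. Thus the cost is constant on the orbit. Set
\[
\cL(\Gamma)=\E\Big\{\Big[d^{-|V|/2}\sum_{\phi\ \rm injective}\ \prod_{v\in V}w_v(\phi(v))\,\xi^\phi\Big]\ \Big|\ \cO\Big\},
\]
and extend $\cL$ linearly to combinations of trees.

\begin{lemma}\label{lem:leaf}
Let $\Gamma$ be a tree with $|E|\le4L$, let $v$ be an $x$-leaf or a $g$-leaf, and let $\beta^-$ be the product of the costs of the other vertices. Then
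\begin{equation}\label{eq:leaf}
\Big|\cL(\Gamma)-\sum_r\cL(\Gamma_r)\Big|\le C^{K+X(\Gamma)}|E|^5\beta^-\cE,
\end{equation}
where $\Gamma_r$ is obtained by giving $v$ a new weight $w_r$ and attaching $r$ branches to it, as follows.
\begin{enumerate}
\item[(i)] For an $x$-leaf, $1\le r<L$, $w_1=1$ and $|w_r|\le C^r/r!$. Each branch is $\theta$ times a $g$-leaf, minus $\theta^2$ times a row vertex of weight $1$ that carries an $x$-leaf. For the Gaussian prior, only $r=1$ occurs.
\item[(ii)] For a $g$-leaf, $1\le r<K$, $w_1=m$ and $|w_r|\le C^r\omega/\sqrt{r!}$. Each branch is $\theta$ times an $x$-leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a term \emph{negligible} if it is bounded by the right side of \eqref{eq:leaf}. We first treat the cases in which the group acts by permutations. In case (i), let $\bz=\bx$, $\chi\equiv1$, and let $I=[d]$ be the only class. In case (ii), let $\bz=\bg$ and $\chi_j=\mathbf 1\{g_j^2\le\Lambda\}$. For each class $I$, the number $n_I=\sum_{j\in I}\chi_j$ is constant on the orbit and at least $d/C$.

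Since $|(1-\chi)\bz|_2\le Ce^{-\Lambda/C}$, Lemmas \ref{lem:dual} and \ref{lem:norm}(a) allow us to replace the weight of $v$ by $\chi\bz$. Fix an injective labeling $\phi$, with $\phi(v)=j\in I$. Let $\Psi(\bz)$ be $[\xi^\phi]$ times the weights of the other vertices. For an index $j'\in I$ that $\phi$ does not use, these weights do not involve $z_j$ or $z_{j'}$. Exchanging the two coordinates gives
\begin{equation}\label{eq:swap}
\E\{\chi_j\chi_{j'}z_j\Psi(\bz)\}=\E\big\{\chi_j\chi_{j'}z_{j'}\Psi\big(\bz+(z_{j'}-z_j)(\be_j-\be_{j'})\big)\big\}.
\end{equation}
Sum over the unused $j'$, divide by $n_I$, and sum over $\phi$. On the left we recover the original sum, with each coefficient multiplied by $1-O(|E|/d)$. This change is negligible. On the right, apply Taylor's formula, with the remainder at order $L$. The term of order $r$ is
\begin{equation}\label{eq:taylor}
\frac1{n_I}\sum_{j'}k_r(j,j')\,(\partial_j-\partial_{j'})^r\Psi(\bz),\qquad
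k_r(j,j')=\chi_j\chi_{j'}\frac{z_{j'}(z_{j'}-z_j)^r}{r!}.
\end{equation}
In case (i), $|k_r|\le C^{r+1}/r!$. In case (ii), using $|g|^r\le C^r\sqrt{r!}\,\omega$, we have the two bounds
\begin{equation}\label{eq:kr}
|k_r|\le C^{r+1}\omega_j\omega_{j'}/\sqrt{r!},\qquad|k_r|\le(2\sqrt\Lambda)^{r+1}/r!.
\end{equation}

Represent $j'$ by a new vertex $v'$. By \eqref{eq:der} and \eqref{eq:higher}, each derivative attaches a branch of the stated type to $v$ or to $v'$. In case (i) there are also the factors $h_*$, each of which uses two derivatives to attach one row vertex by two edges. All attached vertices have degree at most two and bounded cost, and their labels are unrestricted. So Lemma \ref{lem:norm} applies, with $U$ the set of attached vertices. The factorials at $v$ and $v'$ contribute at most $\sqrt{r!}$ to the cost. The number of choices of branches, and the growth of $\ell$ and $|E|$, are absorbed in a factor $C^r$. Up to the factor $C^{X(\Gamma)+1}|E|^4\beta^-$, the terms of order $r$ therefore have total norm at most
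\begin{equation}\label{eq:sizes}
\frac{C^{r+1}}{\sqrt{r!}}\quad\text{in case (i)},\qquad
\min\Big\{C^{r+1},\frac{(C\sqrt\Lambda)^{r+1}}{\sqrt{r!}}\Big\}\quad\text{in case (ii)}.
\end{equation}
Here we used that $h_*$ has normalization $1/d$ but only one vertex. Hence the terms of \eqref{eq:higher} with $q$ such factors are smaller by $(Cr^2/\sqrt d)^q$. We now go through the terms.

\emph{The remainder.} It is evaluated on the segment from $\bz$ to its transposed copy. There $\|\bx\|^2\le d$, and in case (i) also $\|\bx\|_\infty\le D$, so the same norm bounds hold. Apply them separately for each of the $O(d^2)$ pairs $(j,j')$. At $r=L$, the quantities \eqref{eq:sizes} are at most $e^{-L}$, since $\Lambda=o(L)$. So the remainder is negligible.

\emph{Orders $K\le r<L$ in case (ii).} These terms contain the factor $(t_j-t_{j'})^r$, so the second part of Lemma \ref{lem:dual} applies. As $\sum_r(C\sqrt\Lambda)^{r+1}/\sqrt{r!}\le e^{C'\Lambda}$ for a constant $C'$, they are negligible.

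For the remaining orders, the sum of \eqref{eq:sizes} is at most $C^K$. It is thus enough to gain a factor $O(|E|/\sqrt d)$, or a factor $O(b/\sqrt d+e^{-\Lambda/C})$.

\emph{Terms that are not trees.} We have seen that terms containing $h_*$ gain $d^{-1/2}$. So do terms in which something is attached to $v'$, because this vertex has normalization $1/n_I$ in place of $d^{-1/2}$. Non-injective labelings gain $d^{-1/2}$ by Lemma \ref{lem:norm}(b).

\emph{Trees.} In the terms that are left, $v'$ is isolated. Extending the sum in \eqref{eq:taylor} to all $j'\in I$ adds at most $|E|+1$ indices. By \eqref{eq:omega}, the error gains a factor $O(|E|d^{-0.99})$. We obtain the trees $\Gamma_r$ with $w_r(j)=n_I^{-1}\sum_{j'\in I}k_r(j,j')$, which satisfies the stated bounds. If $\mu_1,\mu_2$ are the first two moments of $\bz$ on $\{j\in I:\chi_j=1\}$, then $w_0=\chi\mu_1$ and $w_1=\chi(\mu_2-\mu_1\bz)$. By regularity, $|w_0|_2\le C(b/\sqrt d+e^{-\Lambda/C})$. The same bound holds for $|w_1-1|_2$ in case (i), and for $|w_1-m|_2$ in case (ii). By Lemma \ref{lem:norm}(a), we can drop $r=0$ and replace $w_1$ by $1$ or $m$.

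It remains to treat the other two group actions. For the Gaussian prior, replace \eqref{eq:swap} by the identity that expresses invariance under rotations of the $(j,j')$ plane:
\[
\E\{x_j\Psi\}=\E\{x_{j'}^2\partial_j\Psi-x_jx_{j'}\partial_{j'}\Psi\}.
\]
Average over the unused $j'$. The second term attaches a branch to $v'$, so it is negligible. The first gives $\Gamma_1$, with coefficients multiplied by $1+O(|E|d^{-0.98})$. For phase retrieval, invariance under $g_j\mapsto-g_j$ gives
\[
\E\{\chi_jg_j\Psi(\bg)\}=\tfrac12\E\{\chi_jg_j(\Psi(\bg)-\Psi(\bg-2g_j\be_j))\}.
\]
There is no vertex $v'$, and Taylor's formula gives $w_r=-\chi g(-2g)^r/(2\,r!)$ for $r\ge1$. These weights satisfy \eqref{eq:kr}, and $w_1=\chi m$. The argument above applies unchanged.
\end{proof}

\subsection{The Contraction}

Let $\Gamma$ be a tree with $|E|\le L$ and $1\le X(\Gamma)<K$. Apply Lemma \ref{lem:leaf}(i) to one of its $x$-leaves. In each resulting tree, consider the first $\min(r,2)$ new branches, and apply Lemma \ref{lem:leaf}(ii) to those that are $g$-leaves. The column step of order $r$ multiplies the total cost by at most $C^r/\sqrt{r!}$. A row step of order $r'<K$ multiplies it by at most $C^{r'}$. Summing the errors, we get
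\begin{equation}\label{eq:step}
\cL(\Gamma)=\cL(\Gamma_{\rm lin})+\sum_{\Gamma'}\epsilon_{\Gamma'}\cL(\Gamma')+O\big(C^K|E|^5\beta(\Gamma)\cE\big),\qquad|\epsilon_{\Gamma'}|\le1 .
\end{equation}
Here $\Gamma_{\rm lin}$ combines the two terms in which all steps have order one. In it, the old leaf has weight $1$, and is followed by a row vertex of weight $\theta^2(m-1)$ and by a new $x$-leaf. So it has two more edges than $\Gamma$, the same number of $x$-leaves, and
\begin{equation}\label{eq:lin}
\beta(\Gamma_{\rm lin})\le a\,\beta(\Gamma).
\end{equation}
This is the only place where we use that the model is below the spectral threshold.

Every other tree $\Gamma'$ has at most $5L$ edges, and it has more $x$-leaves than $\Gamma$. If it has $k$ more, then the orders of its row steps add up to at most $k+1$. Hence
\begin{equation}\label{eq:children}
\sum_{X(\Gamma')=X(\Gamma)+k}2^{|E'|-|E|}\beta(\Gamma')\le C_1^k\beta(\Gamma),\qquad
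\sum_{\Gamma'}C_2^{|E'|-|E|}\beta(\Gamma')\le C^K\beta(\Gamma),
\end{equation}
for some constant $C_1$ and any fixed $C_2$.

If $X(\Gamma')\ge K$, remove the restrictions on the labels of $K$ of its $x$-leaves. The resulting polynomial lies in the ideal of Lemma \ref{lem:dual}, and the change is controlled by Lemma \ref{lem:norm}(b). So $|\cL(\Gamma')|\le C^{X(\Gamma')}|E'|^4\beta(\Gamma')\cE$. By the second bound in \eqref{eq:children}, all such trees can be moved into the error term of \eqref{eq:step}.

Choose $\kappa\in(1,2]$ and $z\in(0,1)$ such that $a'=a\kappa^2+\sum_{k\ge1}(C_1z)^k<1$. Let
\[
s_*=\sup\frac{|\cL(\Gamma)|}{\beta(\Gamma)\,z^{X(\Gamma)}\kappa^{|E|}},
\]
where the supremum is over trees of positive cost with $|E|\le5L$ and $1\le X(\Gamma)<K$. By Lemma \ref{lem:norm}(a), $s_*$ is finite, and the ratio is at most $C^K/d$ when $|E|>L$. When $|E|\le L$, \eqref{eq:step}--\eqref{eq:children} bound the ratio by $a's_*+C^K\cE$. Therefore $s_*\le C^K\cE$.

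To conclude, note that by \eqref{eq:der} the two quantities on the left of \eqref{eq:degree} are the absolute values of the means of
\[
d^{-1/2}\Big[\sum_{i\ge1}g_it_i-\theta\sum_{i\ge1}t_i^2\Big]\qquad\text{and}\qquad[t_0^2].
\]
These correspond to three trees of bounded cost: an edge joining a $g$-leaf to an $x$-leaf, a row vertex with two $x$-leaves, and the root with two $x$-leaves. Labelings in which two leaves coincide contribute $O(d^{-1/2})$, by Lemma \ref{lem:norm}(b). The bound on $s_*$ now gives \eqref{eq:degree}. \qed

\section{Proof of the Main Results}\label{app:main}

In each phase, the oracle expects data with parameters $(\delta,\rho)$, and the algorithm receives data with larger parameters $(\delta',\rho')$. It uses the first $\lfloor\delta d\rfloor$ samples for its queries. It splits the others into a constant number of \emph{fresh batches}, each of size $\Theta(d)$. All $o(1)$ terms are uniform in the oracle.

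\subsection{Auxiliary Lemmas}

We use the following consequence of the Neyman--Pearson lemma; see, e.g., \cite{Sal19}. If $s$ takes values in $[0,1]$ and $\bW$ is standard Gaussian, then
\begin{equation}\label{eq:lip}
\bB\mapsto\Phi^{-1}\big(\E\,s(\bB+\tau\bW)\big)\quad\text{is $\tau^{-1}$-Lipschitz},
\end{equation}
unless it is identically infinite.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\theta_0<\rho'$. Consider a procedure that maps data at level $\theta_0$ to a tensor or a subspace. Let ``success'' be a property of the output and of $\bu$ that is invariant under orthogonal maps applied to both. For every $c_1$, polynomially many calls to the procedure turn data at level $\rho'$ into a list with the following property. On every orbit where the procedure succeeds with conditional probability at least $d^{-c_1}$, the list contains a successful output with conditional probability $1-o(1)$.
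\end{lemma}

\begin{proof}
In one trial, add noise to reach level $\theta_0$, apply a uniform element of the group, run the procedure, and undo the action on the columns. Fix $(\bx,\bg,\by)$, and let $q$ be the success probability of a trial as a function of the input matrix. The randomized data have the conditional law given $\cO$, so $\E q\ge d^{-c_1}$. Hence $\Phi^{-1}(q)\ge-C\sqrt{\log d}$ with probability at least $d^{-c_1}/2$.

By \eqref{eq:lip}, $\Phi^{-1}(q)$ is $O(1)$-Lipschitz. The input matrix is Gaussian with covariance at most the identity. By Gaussian concentration, $\Phi^{-1}(q)\ge-C'\sqrt{\log d}$ with probability $1-o(1)$. On this event $q$ is at least a fixed inverse polynomial, and polynomially many trials suffice.
\end{proof}

\begin{lemma}[Fresh samples]\label{lem:fresh}
There is $k\ge2$, depending only on $(G,Y)$, such that a fresh batch yields in polynomial time a tensor $\bS$ of order $k$ with the following properties.
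\begin{enumerate}
\item[(a)] For every fixed tensor $\bTh$, $\E\<\bS-\bu^{\otimes k},\bTh\>^2\le C\|\bTh\|^2/d$.
\item[(b)] For every fixed list of polynomially many unit vectors, with probability $1-o(1)$, all of them satisfy $|\<\bS,\bv^{\otimes k}\>-\<\bu,\bv\>^k|\le d^{-1/3}$.
\end{enumerate}
Under the null model, the same holds with $\bu$ replaced by $0$.
\end{lemma}

\begin{proof}
The normal law is determined by its moments. So \textbf{(A2)} gives $k$ and a function $\psi$ such that $\E\{\psi(Y)\He_k(G)\}=(\rho')^{-k}$ and $\psi(Y)$ has all moments. By \textbf{(A3)}, $k\ge2$. Let $\bS$ be the average over the batch of $\psi(y_i)\He_k(\bb_i)$, where the $\bb_i$ are the observed rows. Its mean is $\bu^{\otimes k}$. Expanding in a basis that contains $\bu$ shows that $\E\{\psi(y_i)^2\<\He_k(\bb_i),\bTh\>^2\}\le C\|\bTh\|^2$, which gives (a). All moments of $\psi(y_i)\He_k(\<\bb_i,\bv\>)$ are bounded uniformly in $\bv$. So (b) follows from Rosenthal's inequality and a union bound.
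\end{proof}

To \emph{select} from a list means to return the vector that maximizes $|\<\bS,\bv^{\otimes k}\>|$, for a fresh $\bS$.

\begin{lemma}[From a tensor to a vector]\label{lem:tensor}
For all $c_0,\eps>0$ there is $K\ge3$ such that the following holds. Suppose we are given polynomially many unit tensors of order $K$, one of which satisfies $|\<\bR,\bu^{\otimes K}\>|\ge d^{-c_0}$. Using fresh batches, we can find in polynomial time a unit vector with overlap at least $d^{-\eps}$, with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\eps'=\min\{\eps/3,1/(4k)\}$ and $\tau=d^{-\eps'}$. Take $K=kq$, where $q\ge2$ and $q\eps'>c_0$. For each tensor $\bR_0$ in the list and $l=1,\dots,q$, let $\bR_l$ be the contraction of the first $k$ indices of $\bR_{l-1}$ with $\bS_l+\tau\bZ_l$. Here the $\bS_l$ come from distinct fresh batches, and the $\bZ_l$ are standard Gaussian tensors. For each $l<q$, contract all indices of $\bR_l$ but the first with a standard Gaussian tensor, and normalize. Select from the resulting vectors.

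Consider the good tensor. Let $r_l\le1$ be the absolute correlation of $\bR_l$ with the tensor power of $\bu$ of the same order. Suppose that
\begin{equation}\label{eq:small}
\|\bR_{l-1}(\bu^{\otimes k},\cdot)\|\le\tau\|\bR_{l-1}\|.
\end{equation}
Then Lemma \ref{lem:fresh}(a) and Markov's inequality give $\|\bR_l\|\le\tau\log d\,\|\bR_{l-1}\|$, with probability $1-o(1)$.

Let $\bTh$ be $\bR_{l-1}$ with all but its first $k$ indices contracted with $\bu$. Given $\bS_l$, the full contraction of $\bR_l$ with $\bu$ is $\normal(\mu,s^2)$, where $\mu=\<\bTh,\bS_l\>$ and $s=\tau\|\bTh\|$. By Lemma \ref{lem:fresh}(a), $|\mu|+s\ge|\<\bTh,\bu^{\otimes k}\>|$ with probability $1-o(1)$. Also, an $\normal(\mu,s^2)$ variable has absolute value at least $(|\mu|+s)/\log d$ with probability $1-o(1)$. Therefore $r_l\ge r_{l-1}/(\tau\log^2d)$.

Since $q\eps'>c_0$, this cannot happen at all $q$ steps. So, with probability $1-o(1)$, \eqref{eq:small} fails for some $l$, and then $\|\bR_{l-1}(\bu,\cdot)\|>\tau\|\bR_{l-1}\|$. The corresponding vector satisfies $|\<\bv,\bu\>|\ge\tau/\log^2d$ with probability $1-o(1)$. Lemma \ref{lem:fresh}(b) completes the proof.
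\end{proof}

\subsection{Analysis of the First Phase}

We first describe the function attached to an estimator $\cA$. Fix $\theta_0\in(\rho,\rho')$ with $\theta_0^4\delta<\du$, and define $\sigma$ by $\sqrt{1-\sigma^2}=\rho/\theta_0$. Let $f(\bB)=-\E\cos\<\bb_0,\bv\>$, where $\bv$ is the output of $\cA$ on the other rows and $\by$. Then $F$ is $O(1)$-Lipschitz, and
\begin{equation}\label{eq:est}
\E_{\theta_0}\<\bu,\nabla_{\bb_0}\>^2F=(1-\sigma^2)e^{-1/2}\,\E_\rho\,\ov(\cA).
\end{equation}

\begin{lemma}\label{lem:first}
For every $\eps>0$, Theorems \ref{thm:main} and \ref{thm:boost} hold with $c$ replaced by $d^{-\eps}$.
\end{lemma}

\begin{proof}
Consider first a test $\cT$. Fix $\rho<\rho_1<\theta_0<\rho'$ with $\theta_0^4\delta<\du$, and let $\sqrt{1-\sigma^2}=\rho_1/\theta_0$. For data $\bB$ at level $\rho_1$, let $s(\bB)$ be the probability that $\cT$ accepts after noise is added to reach level $\rho$. The row $\bb_0$ is ignored. For an integer $1\le M\le\sqrt{\log d}$, let $f_M$ be $\Phi^{-1}(s)$ clipped to $[-M,0]$. By \eqref{eq:lip}, its Lipschitz constant is bounded independently of $M$ and $\cT$. By sampling, $f_M$ can be evaluated to any inverse polynomial accuracy in polynomial time.

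Let $C$ be the constant of Proposition \ref{prop:degree}. Put $\Lambda=(C/2)\log d$ and $c_0=1+C^2$, and take $K$ from Lemma \ref{lem:tensor}. Integrating \eqref{eq:degree} gives, on $b$-regular orbits,
\begin{equation}\label{eq:gap}
\E_{\rho_1}f_M-\E_0f_M\le C^K\Big(b+1+d^{c_0/2}\int_0^{\theta_0}\sqrt{\cW_K(\theta)}\,{\rm d}\theta\Big).
\end{equation}

Given $\eta\in(0,1)$, choose $b$ so that $\cO$ is $b$-regular with probability at least $1-\eta/4$. Call the orbit \emph{good} if it is $b$-regular, $\E_{\rho_1}s\ge\eta/4$ and $\E_0s\le4\alpha/\eta$. By Markov's inequality, good orbits have probability at least $\P_{\delta,\rho}(\cT=1)-3\eta/4$. On a good orbit,
\[
\E_{\rho_1}f_M+M\ge\frac\eta8\big(M-|\Phi^{-1}(\eta/8)|\big),\qquad
\E_0f_M+M\le\frac{4\alpha M}{\eta\,\Phi(-M)}.
\]
Choose the constant $M$ large, and then $\alpha$ small, so that the left side of \eqref{eq:gap} is at least $C^K(b+2)$. It follows that $\int_0^{\theta_0}\cW_K\ge d^{-c_0}$.

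Now run the following procedure on data at level $\theta_0$. Draw $M\le\sqrt{\log d}$ and $\theta\in[0,\theta_0]$ uniformly, lower the level to $\theta$, and append $\bb_0$. Estimate $\bH_K$ for $f_M$ by sampling; this takes polynomial time because $K$ is constant. Contract its row indices with a standard Gaussian tensor, and normalize to obtain $\bR$.

Since $\|\bH_K\|^2\le\log d$, on a good orbit we have $\|\bH_K[\bu]\|^2\ge d^{-c_0}/2$ with probability at least $d^{-c_0-1}$. In that case $|\<\bR,\bu^{\otimes K}\>|\ge d^{-c_0}$ with probability $1-o(1)$. Lemmas \ref{lem:amp} and \ref{lem:tensor} now give overlap $d^{-\eps}$ with conditional probability $1-o(1)$. The algorithm does not depend on $\eta$.

For an estimator $\cA$, use the function in \eqref{eq:est}, and choose $\Lambda,c_0,K$ as above. Call an orbit good if it is $(\log d)$-regular and $\ov(\cA)\ge d^{-\gamma}$ has conditional probability at least $1/\log d$. Good orbits have probability at least $\P_{\delta,\rho}(\ov(\cA)\ge d^{-\gamma})-o(1)$. Since $\gamma<1/2$, \eqref{eq:degree} and \eqref{eq:est} give $\cW_K(\theta_0)\ge d^{-c_0}$ on them. The rest is identical, with $\theta=\theta_0$.
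\end{proof}

\subsection{Analysis of the Second Phase}

\begin{lemma}\label{lem:second}
Theorem \ref{thm:boost} holds for some $\gamma=\eps>0$, depending only on the model and on $\delta,\delta',\rho,\rho'$.
\end{lemma}

\begin{proof}
Use the function in \eqref{eq:est}, and define good orbits as in the last paragraph. Let $K=\lceil2\eps\log d\rceil$. On a good orbit, the left side of \eqref{eq:degree} at $\theta_0$ is at least $e^{-K}$. Take $\Lambda=C'K$, with $C'$ so large that $C^Ke^{-\Lambda/C}\le e^{-2K}$. For small $\eps$, also $C^K\log d/\sqrt d\le e^{-2K}$. Hence $\cW_K(\theta_0)\ge2C_1^{-2K}$, for a constant $C_1\ge1$ that does not depend on $\eps$. As $\|\bH_K\|\le1$, the event
\begin{equation}\label{eq:heavy}
\|\bH_K(\bB)[\bu]\|\ge C_1^{-K}
\end{equation}
has conditional probability at least $C_1^{-2K}$, which is inverse polynomial.

For $r\ge1$, let $\bM_r$ be the symmetric $d\times d$ matrix for which $\bw^\sT\bM_r\bw$ is the squared norm of $\bH_r(\bB)$ with one column index contracted with $\bw$. Following \cite{DKKTZ24}, consider the influence matrix
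\[
\bM=\sum_{r\ge1}r4^{-r}\bM_r
=\frac13\,\E\Big\{\varphi_\bB\Big(\frac{\bZ+\sqrt3\,\bW}2\Big)\,\varphi_\bB\Big(\frac{\bZ+\sqrt3\,\bW'}2\Big)\,\bW^\sT\bW'\Big\},
\]
where $\bZ,\bW,\bW'$ are independent standard Gaussian matrices. Both sides equal $\E\{(\nabla\bar\varphi)^\sT\nabla\bar\varphi\}$, for $\bar\varphi(\bZ)=\E_\bW\varphi_\bB((\bZ+\sqrt3\,\bW)/2)$. The matrix $\bM$ is positive semidefinite, with trace at most one.

Let $\tau=(8C_1)^{-2K}$. By sampling the right side, we compute in polynomial time a symmetric matrix within $\tau$ of $\bM$ in operator norm, with probability $1-o(1)$. Let $\bP$ project onto its eigenvectors with eigenvalue at least $2\tau$. The rank of $\bP$ is at most $1/\tau$, and $\bw^\sT\bM\bw\le3\tau$ for $\bw=\bu-\bP\bu$. Replace the $K$ copies of $\bu$ by $\bP\bu$ one at a time. By the symmetry of $\bH_K$,
\[
\|\bH_K[\bu]-\bH_K[\bP\bu]\|\le K\sqrt{\bw^\sT\bM_K\bw}\le K2^K\sqrt{3\tau}\le C_1^{-K}/2 .
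\]
Since $\|\bH_K[\bP\bu]\|\le\|\bP\bu\|^K$, the event \eqref{eq:heavy} implies $\|\bP\bu\|\ge1/(2C_1)$.

Take $\eps$ small enough that $1/\tau\le d^{1/(2k)}$. By Lemma \ref{lem:amp}, on a good orbit we obtain, with probability $1-o(1)$, a polynomial list that contains a projection of rank at most $d^{1/(2k)}$ with $\|\bP\bu\|\ge1/(2C_1)$. For that projection and a fresh $\bS$, Lemma \ref{lem:fresh}(a) gives
\[
\E\|\bP^{\otimes k}\bS-(\bP\bu)^{\otimes k}\|^2\le Cd^{-1/2}.
\]
View $\bP^{\otimes k}\bS$ as a $d\times d^{k-1}$ matrix. Its top left singular vector then has overlap $\|\bP\bu\|^2-o(1)$ with probability $1-o(1)$. Compute this vector for each projection in the list, and select. The result has overlap at least $c=1/(8C_1^2)$ with probability $1-o(1)$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:boost}]
Choose $\bar\delta\in(\delta,\delta')$ and $\bar\rho\in(\rho,\rho')$ with $\bar\rho^4\bar\delta<\du$. Let $\eps$ and $c$ be given by Lemma \ref{lem:second} for the parameters $(\bar\delta,\bar\rho)$ and $(\delta',\rho')$. Lemma \ref{lem:first} turns the given oracle into an estimator with overlap $d^{-\eps}$ at $(\bar\delta,\bar\rho)$. Use this estimator as the oracle in Lemma \ref{lem:second}. The composition runs in polynomial time, and the second phase loses only $o(1)$ in the success probability. For Theorem \ref{thm:main}, apply Lemma \ref{lem:first} with $\eta/2$.
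\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
Given an estimate $\bv$ with overlap at least $c$, accept when $|\<\bS,\bv^{\otimes k}\>|\ge c^{k/2}/2$, for a fresh $\bS$. By Lemma \ref{lem:fresh}, both errors vanish. Hence $\delta_{\rm det}(\rho)\le\delta_{\rm rec}(\rho)$.

Conversely, suppose that strong detection is possible in polynomial time at $(\delta,\rho)$. If $\rho^4\delta<\du$, Theorem \ref{thm:main} gives $\delta_{\rm rec}(\rho')\le\delta$. Otherwise $\delta>\du/(\rho')^4$, and the spectral estimator achieves weak recovery at level $\rho'$. For GLMs, this is the result of \cite{MM19} recalled in Section \ref{sec:prel}. For the spiked covariance model, the top eigenvector of the sample covariance has positive limiting overlap when $\delta(\rho')^4\beta^2>1$ \cite{Pau07}.

Finally, $\delta_{\rm rec}$ is non-increasing in $\rho$. The two thresholds therefore agree at each of its continuity points, and they have the same limit as $\rho\uparrow1$.
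\end{proof}

\end{document}
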